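\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{Hybrid Differential Privacy on Vertically Partitioned Data:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Wang et al.\ on HDP-VFL, which asserts that the messages of this two-party learning protocol are differentially private for both parties. The theorem cannot be proved at its printed strength, because it is false. The passive party's guarantee fails for logistic regression at every budget with $0<\epsilon\le1$ and $0<\delta\le0.01$. We give a short, self-contained proof of a corrected theorem for convex, smooth, globally Lipschitz losses. The active party's guarantee holds as published. The passive party's guarantee holds with the published noise and budget once that party clips the numbers it receives. It also holds without clipping at an explicit, larger noise level. The proof uses one linear identity for the weights and one Gaussian integral.
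\end{abstract}

\section{Introduction}

In vertical federated learning (VFL), organizations that hold different features of the same individuals train a model together. For a generalized linear model, they need only exchange intermediate results (IRs): inner products in one direction and derivatives of the loss in the other. The HDP-VFL protocol of Wang et al.~\cite{wang} adds Gaussian noise to both. Their Theorem~1 states that the resulting messages satisfy differential privacy (DP). Their Theorem~2 deduces joint differential privacy (JDP) of the weights.

Their argument derives a quadratic recursion for the weights from strong convexity, computes two sensitivities, and then quotes the Gaussian mechanism. It has two gaps. The quoted mechanism concerns a fixed function of the data, whereas each IR depends on earlier noise. Also, the recursion describes noiseless gradient descent, where one record's gradient is bounded by the Lipschitz constant $L$. The passive party actually multiplies its record by a \emph{noisy} derivative, which is unbounded. The first gap can be closed. The second makes the statement false.

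We make three contributions. First, we give a simpler method of proof: fix all the messages and compare what each party would compute from them on adjacent datasets. The parties then decouple, and one calculation handles both. It needs no strong convexity, quadratic recursion or composition theorem, and we prove the Gaussian calibration directly. Second, we obtain the published DP and JDP guarantees, with the published constants and for the entire transcript, after adding one clipping operation. We also determine a sufficient noise level for the unclipped protocol. Third, we give a counterexample showing that some correction is unavoidable.

\section{Related Works}

\textbf{Privacy-preserving VFL:}
The protocol, the noise levels, and the plan of passing from stability of the weights to sensitivity of the IRs are due to Wang et al.~\cite{wang}. We know of no other proof of their theorem and no earlier counterexample. Xu, Yuan and Wu~\cite{xu} instead perturb polynomial coefficients of the objective. Auddy, Cai and Chakraborty~\cite{auddy} prove privacy of the full transcript for vertical linear regression, using clipping and a fresh block of records in every round. In HDP-VFL, records are reused and also influence later messages through unreleased weights.

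\textbf{Stability and privacy accounting:}
Our tools are streamlined versions of known ones. Stability through nonexpansive gradient steps comes from Hardt, Recht and Singer~\cite{hardt}, and Wu et al.~\cite{wu} used it for the privacy of multi-pass SGD. Factoring the probability of a transcript by speaker is standard in two-party privacy~\cite{mcgregor}. Clipping and exponential moments of the privacy loss are used in~\cite{abadi}; see also~\cite{bun} for the latter. Composition under a pathwise bound on the total privacy cost was established for R\'enyi DP by Feldman and Zrnic~\cite{fz}, and for Gaussian DP in~\cite{smith,koskela}. Our Lemma~\ref{lem:gauss} combines the Gaussian case of the R\'enyi argument with an elementary weakening of the conversion inequality of Canonne, Kamath and Steinke~\cite{cks}. None of these results is assumed in our proofs.

\section{Preliminaries}

This section fixes the setting and states the probabilistic lemma.

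\textbf{Vertical Federated Learning (VFL).}
For $j=1,\dots,n$, the \emph{active party} $A$ holds $(x_j^A,y_j)$ and the \emph{passive party} $B$ holds $x_j^B$. With $x_j=(x_j^A,x_j^B)$ and $w=(w^A,w^B)$ in $\R^d$, the objective is
\[
\mathcal L(w)=\frac1n\sum_{j=1}^n\ell(\ip{x_j}{w},y_j)+\frac\lambda2\|w\|^2,\qquad\lambda\ge0.
\]
We write $h(\theta,y)=\partial_\theta\ell(\theta,y)$. Other penalties are treated in Appendix~\ref{app:ext}.

\textbf{Differential Privacy (DP).}
Two datasets are \emph{adjacent for a party} if they differ only in one of that party's records. Throughout,
\[
0<\epsilon\le1,\qquad 0<\delta<1,\qquad c=\sqrt{2\log(1.25/\delta)}.
\]
This includes the range $\epsilon<1$ of the Gaussian mechanism invoked in~\cite{wang}. That calibration is known to fail for large $\epsilon$~\cite{balle}.

\begin{definition}[DP~\cite{dr} and JDP~\cite{kearns}]
An output is $(\epsilon,\delta)$-DP for a party if its laws $P,P'$ on any two datasets adjacent for that party satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for every event $S$. The weights are $(\epsilon,\delta)$-JDP if the sequence of $B$'s weights is $(\epsilon,\delta)$-DP for $A$, and conversely.
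\end{definition}

\begin{lemma}[Adaptive Gaussian mechanism]\label{lem:gauss}
Let $P,P'$ be laws of $z\in\R^N$. Suppose that, given the earlier coordinates, $z_\nu$ has law $\mathcal N(m_\nu,\sigma_\nu^2)$ under $P$ and $\mathcal N(m'_\nu,\sigma_\nu^2)$ under $P'$. Here $m_\nu,m'_\nu$ are functions of $z_1,\dots,z_{\nu-1}$ and $\sigma_\nu>0$ is constant. Put
\[
V(z)=\sum_{\nu=1}^N(m_\nu-m'_\nu)^2/\sigma_\nu^2 .
\]
If $P(V>\epsilon^2/c^2)\le\delta/12$, then $P(S)\le e^\epsilon P'(S)+\delta$ for every event $S$.
\end{lemma}

The proof is in Appendix~\ref{app:gauss}.

\section{HDP-VFL}

This section restates the protocol with one extra parameter $C\in(0,\infty]$. \emph{The published protocol is the case $C=\infty$.}

\subsection{Algorithms}

There are $E$ epochs. Each partitions the records into $r$ batches of size $b$, giving batches $s_1,\dots,s_T$ with $T=Er$. The batches are known to both parties. The batches and the initial weights are independent of the data, and $\|w_1^A\|,\|w_1^B\|\le k$. Let $\Pi$ be projection onto the ball of radius $k$ about the origin, and let $\clip_C$ be projection onto $[-C,C]$.

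In round $t$, for all $j\in s_t$, party $B$ sends $u_{t,j}$ and then party $A$ sends $v_{t,j}$, where
\begin{align*}
u_{t,j}&=\mathrm{IR}^B_{t,j}+Z^B_{t,j},&\mathrm{IR}^B_{t,j}&=\ip{x_j^B}{w_t^B},\\
v_{t,j}&=\mathrm{IR}^A_{t,j}+Z^A_{t,j},&\mathrm{IR}^A_{t,j}&=h(\ip{x_j^A}{w_t^A}+u_{t,j},\,y_j).
\end{align*}
The noises $Z^A_{t,j}\sim\mathcal N(0,\sigma_A^2)$ and $Z^B_{t,j}\sim\mathcal N(0,\sigma_B^2)$ are independent, with $\sigma_A,\sigma_B>0$. Each party $X\in\{A,B\}$ then updates
\begin{equation}\label{eq:update}
w^X_{t+1}=\Pi\Big((1-\eta\lambda)w^X_t-\frac\eta b\sum_{j\in s_t}q^X_{t,j}\,x^X_j\Big),
\qquad q^A_{t,j}=\mathrm{IR}^A_{t,j},\quad q^B_{t,j}=\clip_C(v_{t,j}).
\end{equation}
The \emph{transcript} is $z=(u_1,v_1,\dots,u_T,v_T)$.

Using the constants of Section~\ref{sec:theory}, set $K=\beta_\theta k+\beta_yk_y$ and
\[
\Gamma_A^2=\frac{4\beta_\theta^2L^2E^2T\eta^2}{b}+4EK^2,\qquad
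\Gamma_B(m)^2=\frac{4m^2E^2T\eta^2}{b}+4Ek^2 .
\]
The \emph{published noise levels} are $\sigma_A=c\Delta_A/\epsilon$ and $\sigma_B=c\Delta_B/\epsilon$, where
\begin{equation}\label{eq:published}
\Delta_A^2=\Gamma_A^2+\frac{8K\beta_\theta LE^2\eta}{b},\qquad
\Delta_B^2=\Gamma_B(L)^2+\frac{8kLE^2\eta}{b}.
\end{equation}
Algorithm~1 of~\cite{wang} writes $e$ for $E$ and labels each $\sigma$ by its receiver. We label it by its sender.

\subsection{Example: Logistic Regression}\label{sec:logistic}

For $\ell(\theta,y)=\log(1+e^{-y\theta})$ and $y=\pm1$, we have $h(\theta,y)=-y/(1+e^{y\theta})$. The assumptions below hold with the constants chosen in~\cite{wang}: $L=1$, $\beta_\theta=1/4$, $\beta_y=1.1$ and $k_y=1$.

\section{Theoretical Analyses}\label{sec:theory}

This section states the assumptions and the positive results.

\textbf{\emph{Variable spaces.}}
All records satisfy $\|x_j\|\le1$ and $|y_j|\le k_y$. In~\cite{wang} the label bound is introduced as a high-probability event, but the sensitivity calculation uses it deterministically, as we do.

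\textbf{\emph{Properties of objective functions.}}
The derivative $h$ satisfies $|h|\le L$. It is nondecreasing and $\beta_\theta$-Lipschitz in $\theta$, and $\beta_y$-Lipschitz in $y$. We require these properties for all real $\theta$, since the argument of $h$ contains Gaussian noise. Each function $w\mapsto\ell(\ip{x_j}{w},y_j)+\frac\lambda2\|w\|^2$ has a $\beta$-Lipschitz gradient on $\R^d$, and $0<\eta\le2/\beta$. One may always take $\beta=\beta_\theta+\lambda$. Wang et al.\ also assume $\gamma$-strong convexity and $\eta\le2/(\beta+\gamma)$, which we do not need.

A party's weights and IRs are deterministic functions of its own data and the transcript. \emph{In the next two lemmas we fix an arbitrary transcript and evaluate these functions on adjacent datasets $D,D'$.} Primes refer to $D'$, and $i$ is the index of the changed record. The party whose data are unchanged computes identical values in both cases.

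\begin{lemma}[Stability of the weights]\label{lem:w}
Suppose that party $X$ owns the changed record, and that $|q^X_{t,i}|\le m$ on both datasets whenever $i\in s_t$. Then $\|w_t^X-(w_t^X)'\|\le2E\eta m/b$ for all $t$.
\end{lemma}

\subsection{Privacy Guarantees}

\begin{lemma}[$\ell_2$-sensitivity of the IRs]\label{lem:ir}
Let $\mathrm{IR}^X\in\R^{Tb}$ collect all IRs of party $X$.
\begin{enumerate}
\item[(a)] If $A$'s record changes, then $\|\mathrm{IR}^A-(\mathrm{IR}^A)'\|\le\Gamma_A$.
\item[(b)] If $B$'s record changes and $|\clip_C(v_{t,i})|\le m$ whenever $i\in s_t$, then $\|\mathrm{IR}^B-(\mathrm{IR}^B)'\|\le\Gamma_B(m)$.
\end{enumerate}
\end{lemma}

Appendices~\ref{app:w} and~\ref{app:ir} prove these lemmas. Now put
\[
M=\min\Big\{C,\ L+\sigma_A\sqrt{2\log(12E/\delta)}\Big\}.
\]

\begin{theorem}[DP]\label{th:dp}
The transcript is $(\epsilon,\delta)$-DP
\begin{enumerate}
\item[(a)] for $A$, if $\sigma_A\ge c\,\Gamma_A/\epsilon$;
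\item[(b)] for $B$, if $\sigma_B\ge c\,\Gamma_B(M)/\epsilon$.
\end{enumerate}
\end{theorem}

\begin{theorem}[JDP]\label{th:jdp}
Under condition (a), the sequence $(w_t^B)_t$ is $(\epsilon,\delta)$-DP for $A$. Under condition (b), the sequence $(w_t^A)_t$ is $(\epsilon,\delta)$-DP for $B$. Under both, the weights are $(\epsilon,\delta)$-JDP.
\end{theorem}

\begin{corollary}[Published noise levels]\label{cor:pub}
At the noise levels given by~\eqref{eq:published}, condition (a) always holds. Condition (b) holds if $C=L$. For the published protocol $C=\infty$, it holds if $\eta T(M^2-L^2)\le2kL$.
\end{corollary}

The proofs are in Appendix~\ref{app:main}. With $C=L$, we therefore recover the conclusions of Theorems~1 and~2 of~\cite{wang} with no loss in $\epsilon$, $\delta$ or the noise. Each repair has a price. Taking $C=L$ biases the passive party's gradient, while taking $C=\infty$ may require a larger $\sigma_B$.

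\subsection{Utility Analyses}

In terms of the published $\sigma_A$, Theorem~3 of~\cite{wang} bounds the excess objective of the averaged weights by $O(U)$, where
\[
U=\Big(k\sqrt{\beta/T}+\sigma_A\sqrt{T/(2\beta)}\Big)^2 .
\]
Its hypothesis on the minimizer $w^*$ of $\mathcal L$ amounts to $\|w^*\|=O(k)$.

\begin{proposition}\label{prop:util}
If $\|w^*\|=O(k)$ and $\lambda=O(\beta_\theta)$, then every $w$ with $\|w^A\|,\|w^B\|\le k$ satisfies $\mathcal L(w)-\mathcal L(w^*)=O(U)$.
\end{proposition}

The proof is in Appendix~\ref{app:util}. In this range, both repairs retain the published bound. The bound holds for every feasible point, however, so it does not show that training improves the model.

\section{Counterexample}

This section shows that the passive party's guarantee is false as printed. It fails even for an observer who sees only the passive party's messages, or only the active party's final weights.

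\begin{theorem}\label{th:false}
Let $0<\epsilon\le1$ and $0<\delta\le0.01$. There is an instance of $\ell_2$-regularized logistic regression for which, with $C=\infty$ and the published noise levels, neither $(u_t)_t$ nor $w^A_{T+1}$ is $(\epsilon,\delta)$-DP for $B$.
\end{theorem}

The construction, given in Appendix~\ref{app:false}, has two rounds. In the first, a single record determines whether the active party's noise enters $w^B$. In the second, $b$ other records each reveal a noisy copy of $w^B$. Both noise levels are proportional to $c/\epsilon$, so tightening the budget increases this signal as fast as the noise that should hide it.

The theorem covers the budget $(1,0.01)$ recommended in~\cite{wang}. We choose $b$ and $k$ ourselves, and make no claim about the particular experimental runs reported there.

\section{Conclusions}

Fixing the transcript reduces the privacy of HDP-VFL to a linear identity and a Gaussian integral. It also shows that the passive party's sensitivity depends on the size of the messages it receives. The published theorem fails because it omits this dependence, and clipping those messages at $L$ restores it with the original constants.

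\section*{Broader Impact}

An implementation of the published protocol may protect the passive party less than its stated budget suggests. Either repair can be made by that party alone. We have not measured their effect on accuracy.

\appendix

\section{Proofs of Results in the Main Text}

Appendices~\ref{app:gauss}--\ref{app:main} contain the entire privacy proof.

\subsection{Proof of Lemma~\ref{lem:gauss} [Adaptive Gaussian mechanism]}\label{app:gauss}

\begin{proof}
Let $p,p'$ be the densities, and put $s=c^2/\epsilon$ and $G=\{V\le\epsilon^2/c^2\}$. Completing the square in each Gaussian factor gives
\[
p\,(p/p')^s=\tilde p\;e^{s(s+1)V/2},
\]
where $\tilde p$ is the probability density of the process with conditional laws $\mathcal N((1+s)m_\nu-sm'_\nu,\sigma_\nu^2)$. On $G$, the exponent is at most $(c^2+\epsilon)/2$.

For $x\ge1$ we have $x^s\ge1+s\log x\ge(1+s)(1-1/x)$. Hence $1-1/x\le x^s/(1+s)$ for all $x>0$. Apply this with $x=e^{-\epsilon}p/p'$, multiply by $p$, and integrate over $S\cap G$:
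\[
P(S\cap G)-e^\epsilon P'(S\cap G)\le\frac{e^{-c^2+(c^2+\epsilon)/2}}{1+s}
=\frac{e^{\epsilon/2}}{1.25(1+s)}\,\delta\le\frac{11}{12}\,\delta .
\]
The last step uses $e^{\epsilon/2}<1.65$ and $s\ge2\log1.25>0.44$. Adding $P(G^c)\le\delta/12$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:w} [Stability of the weights]}\label{app:w}

\begin{proof}
Drop the superscript $X$ and put $d_t=w_t-w_t'$. Since the transcript is fixed, each $j\in s_t\setminus\{i\}$ satisfies
\[
q_{t,j}-q'_{t,j}=\kappa_j\ip{x_j}{d_t}\quad\text{for some }\kappa_j\ge0\text{ with }\lambda+\kappa_j\|x_j\|^2\le\beta .
\]
For $B$, or if $\ip{x_j}{d_t}=0$, take $\kappa_j=0$. Otherwise $\kappa_j$ is a difference quotient of $h(\cdot,y_j)$. The two bounds then follow from monotonicity of $h$ and from $\beta$-smoothness along the full feature vector of record $j$.

The arguments of $\Pi$ in~\eqref{eq:update} therefore differ by
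\[
(I-\eta H)d_t-\mathbf 1_{\{i\in s_t\}}\frac\eta b\,(q_{t,i}x_i-q'_{t,i}x'_i),
\qquad H=\lambda I+\frac1b\sum_{j\in s_t\setminus\{i\}}\kappa_jx_jx_j^{\top}.
\]
Here $0\preceq H\preceq\beta I$, so $\|I-\eta H\|\le1$. As $\Pi$ is nonexpansive,
\[
\|d_{t+1}\|\le\|d_t\|+\mathbf 1_{\{i\in s_t\}}\,2\eta m/b.
\]
Finally, $d_1=0$ and $i$ lies in exactly $E$ batches.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ir} [$\ell_2$-sensitivity of the IRs]}\label{app:ir}

\begin{proof}
The $E$ entries belonging to record $i$ each change by at most $2\beta_\theta k+2\beta_yk_y=2K$ in case (a), and by at most $2k$ in case (b). There are at most $Tb$ other entries. By Lemma~\ref{lem:w}, each changes by at most $\beta_\theta\cdot2E\eta L/b$ in case (a), and by at most $2E\eta m/b$ in case (b). Summing the squares gives $\Gamma_A^2$ and $\Gamma_B(m)^2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:dp} and~\ref{th:jdp} and Corollary~\ref{cor:pub} [Privacy guarantees]}\label{app:main}

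\begin{proof}[Proof of Theorem~\ref{th:dp}]
If the batches or initial weights are random, condition on them and average at the end. Given the earlier messages, each coordinate of the transcript is Gaussian with mean the corresponding IR. Only the party $X$ with the changed record has different means on $D$ and $D'$. So, in Lemma~\ref{lem:gauss},
\[
V=\|\mathrm{IR}^X-(\mathrm{IR}^X)'\|^2/\sigma_X^2 .
\]
In case (a), Lemma~\ref{lem:ir} gives $V\le\epsilon^2/c^2$ everywhere.

In case (b), it gives the same bound unless $|\clip_C(v_{t,i})|>M$ in one of the $E$ rounds containing $i$. This cannot happen if $M=C$. Otherwise it requires $|Z^A_{t,i}|>\sigma_A\sqrt{2\log(12E/\delta)}$, because $|h|\le L$. The tail bound $\Pr(|\mathcal N(0,1)|>a)\le e^{-a^2/2}$ and a union bound show that this has probability at most $\delta/12$. Lemma~\ref{lem:gauss} now applies in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:jdp}]
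The weights of the party with unchanged data are the same function of the transcript on $D$ and $D'$. Apply Theorem~\ref{th:dp} to preimages under this function.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pub}]
By~\eqref{eq:published}, $\Delta_A\ge\Gamma_A$ and
\[
\Delta_B^2-\Gamma_B(M)^2=\frac{4E^2\eta}{b}\big(2kL-\eta T(M^2-L^2)\big).
\]
If $C=L$, then $M=L$ and the right side is nonnegative.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:util} [Utility analyses]}\label{app:util}

\begin{proof}
Smoothness gives $\mathcal L(w)-\mathcal L(w^*)\le\frac12(\beta_\theta+\lambda)\|w-w^*\|^2=O(\beta_\theta k^2)$. Also $\sigma_A\ge2cK\ge\beta_\theta k$, since $c>1/2$. The inequality of arithmetic and geometric means gives $U\ge2\sqrt2\,k\sigma_A\ge\beta_\theta k^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:false} [Counterexample]}\label{app:false}

\begin{proof}
Use the loss and constants of Section~\ref{sec:logistic}, zero initial weights, and
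\[
E=1,\qquad T=2,\qquad n=2b,\qquad\eta=1,\qquad\lambda=0.001,\qquad k=b^{-3/4}.
\]
The regularized loss is strongly convex with $\gamma=0.001$ and smooth with $\beta=0.251$. Thus the step size also meets the condition of~\cite{wang}.

Take $s_1=\{1,\dots,b\}$ and $s_2=\{b+1,\dots,2b\}$, and let every label be $1$. In $D$, all features in the first batch are zero. The second batch has
\[
x^B_{b+j}=\alpha:=1-1/b\in\R,\qquad x^A_{b+j}=\mathbf e_j/b\in\R^b\qquad(1\le j\le b),
\]
where $\mathbf e_j$ is the $j$th basis vector. Obtain $D'$ by setting $x_1^B=1$. All feature vectors have norm at most $1$. Consider the statistic
\[
R=\frac1{\sqrt b\,\sigma_B}\sum_{j\in s_2}u_{2,j}=\frac{\alpha\,b\,w_2^B}{\sqrt b\,\sigma_B}+W,
\]
where $W\sim\mathcal N(0,1)$ is independent of $w_2^B$.

On $D$ we have $w_2^B=0$. Hence $P(|R|>2.5)=\Pr(|W|>2.5)<0.0125$.

On $D'$ we have
\[
b\,w_2^B=-\clip_{bk}\big(h(Z^B_{1,1},1)+Z^A_{1,1}\big).
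\]
Let $b\to\infty$ with $\epsilon,\delta$ fixed. Then $bk\to\infty$, and~\eqref{eq:published} gives
\[
b\Delta_B^2=8+8k+4bk^2\to8,\qquad\Delta_A^2\to4(1.1)^2=4.84.
\]
In particular $\sigma_B\to0$, so $h(Z^B_{1,1},1)\to-1/2$ in probability. It follows that $R$ converges in law to a Gaussian of variance
\[
1+4.84/8=1.605>(5/4)^2.
\]
Shifting a centered Gaussian can only decrease the probability of a symmetric interval. Therefore
\[
\lim_{b\to\infty}P'(|R|>2.5)\ge\Pr(|W|>2)>0.045.
\]
But $e^\epsilon P(|R|>2.5)+\delta<0.0125\,e+0.01<0.044$. So $(u_t)_t$ is not $(\epsilon,\delta)$-DP for $B$ when $b$ is large.

On both datasets, $w_2^A=0$ and $w_3^A=-b^{-2}\big(h(u_{2,j},1)\big)_{j\in s_2}$. The projection is inactive because this vector has norm at most $b^{-3/2}\le k$. Since $h(\cdot,1)$ is injective, $w_3^A$ determines $R$. The same event shows that $w_3^A$ is not $(\epsilon,\delta)$-DP for $B$.
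\end{proof}

\textbf{Shuffled batches.}
The claim also fails with $k=1$ and uniformly random batches, for an observer who knows the batches, as $A$ does. Keep the same data, fix $\epsilon$ and $b$, and let $\delta\to0$, so that $c\to\infty$. Condition on the batches used above.

On $D$, again $R=W$. On $D'$, the event $w_2^B=1$ has probability tending to $1/2$. On this event $R=W+\tau/c$, where $\tau=\alpha\epsilon\sqrt{b/(4+16/b)}$. Gaussian tail asymptotics give
\[
\Pr(W>c/2-\tau/c)\,/\,\Pr(W>c/2)\to e^{\tau/2}.
\]
Choose $b$ so that $e^{\tau/2}>2(e^\epsilon+1)$. For small $\delta$, the conditional probabilities then satisfy
\[
P'(R>c/2)-e^\epsilon P(R>c/2)\ge\Pr(W>c/2)=\delta^{1/4+o(1)}.
\]
These batches occur with the fixed probability $\binom{2b}{b}^{-1}$, so the gap for the joint event still exceeds $\delta$ when $\delta$ is small.

\section{Extensions to Other Losses, Penalties and Parties}\label{app:ext}

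\textbf{Losses.}
The least squares and squared hinge losses, also discussed in~\cite{wang}, have unbounded derivatives and do not satisfy our Lipschitz assumption. We make no claim for them as they stand. Theorems~\ref{th:dp} and~\ref{th:jdp} apply once $h$ is replaced by $\clip_L\circ h$, since clipping preserves monotonicity and Lipschitz bounds. For labels $\pm1$, the clipped derivative is automatically $L$-Lipschitz in $y$.

\textbf{Penalties.}
The privacy proof uses only that $\Pi$ is a data-independent nonexpansive map into the ball of radius $k$. For the $\ell_1$ and elastic net updates of~\cite{wang}, set $\lambda=0$ in~\eqref{eq:update} and absorb their soft thresholding and shrinkage into $\Pi$. Both operations are nonexpansive.

\textbf{Several passive parties.}
Suppose that $A$ evaluates $h$ using the sum of the passive parties' messages and sends the same $v_t$ to all of them. On a fixed transcript, only the owner of the changed record contributes to $V$. The proofs of Theorems~\ref{th:dp} and~\ref{th:jdp} then apply unchanged, with the weights of all other parties observed together.

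\end{document}
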